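\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\WH}{\mathcal{WH}_\beta}
\let\leq\leqslant
\let\geq\geqslant

\title[Feasible bases of a Hamilton cycle polytope]{A short proof of the structure theorem for
  feasible bases of a Hamilton cycle polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  The Markov decision approach to the Hamilton cycle problem associates a polytope with an $n$-node
  digraph and a discount factor $\beta$. Kalinowski and Mohammadian showed that, for $\beta$
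  sufficiently close to $1$, each feasible basis of this polytope is a connected augmented tree in an
  auxiliary network, and that its arcs of large flow cover the digraph by disjoint cycles. We give a
  short proof which needs no asymptotic expansions and is valid for $1-1/\binom n2<\beta<1$.
  Connectivity follows from a divisibility argument, and the cycles come from Hall's theorem. We
  also correct two subsidiary assertions in the arXiv version of their paper, and we shorten the
  proof of their feasibility criterion for a special class of bases ($n\geq5$, $\beta$ sufficiently
  close to $1$).
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
The \emph{Hamilton Cycle Problem} asks whether a given digraph $G$ on $n$ nodes has a directed cycle
through all of its nodes. In 1994, Filar and Krass~\cite{FK} recast this question in terms of Markov
decision processes. Feinberg~\cite{Fei} used a discount factor $\beta\in(0,1)$ to obtain a polytope
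which has the Hamilton cycles of $G$ among its extreme points. Eshragh, Filar and
Haythorpe~\cite{EFH} rescaled this polytope and cut it down by \emph{wedge constraints}. The result
is the polytope $\WH(G)$ considered here.

Eshragh and Filar~\cite{EF} suggested looking for Hamilton cycles by a random walk on such
polytopes. Eshragh, Filar, Kalinowski and Mohammadian~\cite{EFKM} conjectured that, for random
Hamiltonian digraphs and $\beta$ near $1$, at least an inverse polynomial fraction of the feasible
bases of $\WH(G)$ reveal a Hamilton cycle. This led Kalinowski and Mohammadian~\cite{KM} to describe
the structure of these bases. They viewed $\WH(G)$ as a generalized network flow polytope, so that a
basis becomes a subgraph with one cycle in each component. Their main theorem says that, for $\beta$
close to $1$, a \emph{feasible} basis has only one component, and that its flow is concentrated on
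node-disjoint cycles covering $G$ \cite[Theorems~3.2--3.4]{KM}. (All references to~\cite{KM} are to
the arXiv version.) Theirs is the only earlier proof we know. Its hardest part is connectivity, which
takes four lemmas, expansions in $1-\beta$, inequalities between four counting parameters for each
component, and a final case analysis.

In this paper, we replace that argument by one observation. Consider the flow on the arcs which avoid
the start node. \emph{The amount of this flow in any one component is a positive integer multiple of
  the total amount.} Hence there is only one component. The starting point, summing the equations
over a component, is shared with \cite[Lemmas~3.4 and~3.5]{KM}, and the divisibility is what we add.
It resembles the classical reason why the vertices of a transportation polytope with uniform margins
and coprime side lengths have connected support. We also borrow from that theory the formula for the
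flow on an arc of a forest (see~\cite{DK,KW}).

Section~\ref{sec:notation} fixes the notation. In Section~\ref{sec:general} we prove the structure
theorem under the explicit hypothesis $1+\beta+\dots+\beta^{n-1}>n-1$, which holds for
$1-1/\binom n2<\beta<1$. The only result used without proof is Hall's theorem. Two subsidiary
assertions in \cite[Theorem~3.4]{KM} are false as worded, so we prove corrected versions and give a
counterexample to the original wording. Section~\ref{sec:class} contains a short proof of the
feasibility criterion \cite[Theorem~4.1]{KM} for a special class of bases, under the original
assumptions that $n\geq5$ and that $\beta$ is sufficiently close to $1$.

\section{Notation and background}\label{sec:notation}
Let $G=(V,E)$ be a digraph on $V=\{1,\dots,n\}$, $n\geq3$, with no loops and no parallel arcs. For
$0<\beta<1$ put
\[\delta=1-\beta,\qquad u=\beta-\beta^{n-1},\qquad \varepsilon=\sum_{t=0}^{n-1}(1-\beta^t).\]
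Since $1-\beta^t\leq t\delta$, we have $\varepsilon\leq\binom n2\delta$. Our hypothesis in
Section~\ref{sec:general} will be $\varepsilon<1$.

There is a variable $x_{ij}$ for each arc $(i,j)$ and a variable $y_i$ for each node $i\neq1$. As
in~\cite{KM}, $\Phi(i)=\sum_jx_{ji}$ is the inflow and $\Psi(i)=\sum_jx_{ij}$ the outflow of node $i$.
For $S\subseteq V$, we write $\Phi(S)$ and $\Psi(S)$ for their sums over $S$. Up to invertible row
operations, which do not affect the bases, $\WH(G)$ is defined by
\begin{align}
  \Psi(1)&=1, & \beta\Phi(1)&=\beta^n,\label{eq:start}\\
  \Psi(i)-y_i&=\beta^{n-1}, & \beta\Phi(i)-y_i&=\beta^{n-1}\quad(i\neq1),\label{eq:node}\\
  x_{ij}&\geq0\quad((i,j)\in E), & 0\leq y_i&\leq u\quad(i\neq1).\label{eq:bounds}
\end{align}
A \emph{basis} is a triple $(B,L,U)$ of the following kind. The set $B=A\cup Y$, with $A\subseteq E$
and $Y\subseteq V\setminus\{1\}$, indexes $2n$ linearly independent columns of the $2n$
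equations~\eqref{eq:start}--\eqref{eq:node}, and $L,U$ partition $V\setminus(Y\cup\{1\})$. The
\emph{basic solution} is the solution of these equations with $x_{ij}=0$ outside $A$, $y_i=0$ on $L$
and $y_i=u$ on $U$. In particular,
\begin{equation}\label{eq:LU}
  \Psi(i)=\beta\Phi(i)=\begin{cases}\beta^{n-1}&\text{for }i\in L,\\ \beta&\text{for }i\in U.\end{cases}
\end{equation}
The basis is \emph{feasible} if its basic solution satisfies~\eqref{eq:bounds}.

Every solution of~\eqref{eq:start}--\eqref{eq:node} has $\Psi(V)=\Phi(V)$ and
$\Psi(V)-\beta\Phi(V)=1-\beta^n$. So, as in \cite[Lemma~3.7]{KM},
\begin{equation}\label{eq:total}
  \Phi(V)=\Psi(V)=1+\beta+\dots+\beta^{n-1}=n-\varepsilon.
\end{equation}
At a point of $\WH(G)$, all $\Phi(i)$ and $\Psi(i)$ lie in $(0,1]$. Applying this to a set and to its
complement gives
\begin{equation}\label{eq:count}
  \Phi(S),\,\Psi(S)\in\bigl[\,\abs S-\varepsilon,\ \abs S\,\bigr]\qquad\text{for all }S\subseteq V.
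\end{equation}

\section{General results}\label{sec:general}
Subsection~\ref{subsec:ultimate} recalls why the feasible bases stabilize as $\beta\to1$.
Connectivity is proved in Subsection~\ref{subsec:network}, and the rest of the structure theorem in
Subsection~\ref{subsec:thick}.

\subsection{Ultimate bases}\label{subsec:ultimate}
The following statement and its argument are from \cite[Proposition~1]{KM}. We need it only to
compare our results with the asymptotic ones stated there.
\begin{proposition}\label{prop:ultimate}
  There is $\alpha<1$ such that $\WH(G)$ has the same feasible bases for all $\beta\in(\alpha,1)$.
\end{proposition}
\begin{proof}
  For each triple $(B,L,U)$, the determinant of the columns in $B$ is a polynomial in $\beta$. Unless
  it vanishes identically, the values $x_{ij}$, $y_i$ and $u-y_i$ at the basic solution are rational
  functions of $\beta$. The signs of these finitely many functions determine the feasible bases, and
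  they are all constant on some interval $(\alpha,1)$.
\end{proof}
These bases are called \emph{ultimate}. As $\varepsilon\to0$ for $\beta\to1$, the theorems below
apply to every ultimate basis.

\subsection{Connectivity in the generalized network}\label{subsec:network}
Following~\cite{KM}, let $G'$ be the bipartite digraph with nodes $v_i$ and $w_i$ for $i\in V$, an
\emph{$x$-arc} $(w_i,v_j)$ with multiplier $\beta$ for each $(i,j)\in E$, and a \emph{$y$-arc}
$(v_i,w_i)$ with multiplier $1$ for each $i\neq1$. Any two nodes are joined by at most one arc, and
\emph{$v_1$ is not adjacent to $w_1$}.

Assign the equation containing $\Psi(i)$ to $w_i$, and the negative of the equation containing
$\Phi(i)$ to $v_i$. The column of each variable then has two nonzero entries: $1$ at the tail of its
arc, and minus the multiplier at the head. This exhibits $\WH(G)$ as a generalized network flow
polytope. For a set of variables, a prime denotes the spanning subgraph of $G'$ formed by their arcs,
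as in $B'=A'\cup Y'$. Components and cycles ignore directions unless we say otherwise.

\begin{definition}
  A cycle of $G'$ is \emph{balanced} if a traversal of it uses equally many arcs forwards and
  backwards. A \emph{good augmented tree} is a connected subgraph which has exactly one cycle, this
  cycle being unbalanced.
\end{definition}
The next lemma is the standard description of bases in generalized networks \cite[Chapter~15]{AMO};
see also \cite[Lemma~2]{EFKM} and \cite[Proposition~2]{KM}. It does not involve feasibility.
\begin{lemma}\label{lem:standard}
  The columns of a cycle of $G'$ are dependent if and only if the cycle is balanced. For every basis,
  $A'$ is a forest and each component of $B'$ is a good augmented tree.
\end{lemma}
\begin{proof}
  Let a cycle have $f_x,f_y$ forward and $b_x,b_y$ backward arcs of the two kinds. Its square
  submatrix has determinant $\pm(\beta^{f_x}-\beta^{b_x})$. The cycle steps from the $w$-side to the
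  $v$-side as often as it steps back, so $f_x+b_y=b_x+f_y$, that is, $f_x-b_x=f_y-b_y$. Thus the
  determinant vanishes exactly for balanced cycles. A cycle without $y$-arcs is balanced, so $A'$ is
  a forest. Finally, a basis matrix is nonsingular and has one diagonal block for each component of
  $B'$. The blocks must be square, so each component has as many arcs as nodes, and hence exactly one
  cycle.
\end{proof}
The proof also shows that a cycle is balanced precisely when its multiplier $\beta^{f_x-b_x}$ is $1$.
So ``good'' has the same meaning here as in~\cite{AMO,KM}. We now prove \cite[Theorem~3.2]{KM}.

\begin{theorem}\label{thm:connected}
  If $\varepsilon<1$ and $(B,L,U)$ is a feasible basis, then $B'$ is a good augmented tree spanning
  $G'$.
\end{theorem}
\begin{proof}
  For a component $T$ of $B'$, let $m(T)$ be the sum of the $x_{ij}$ over the arcs $(w_i,v_j)$ of $T$
  with $i,j\neq1$. Subtracting $\Psi(1)=1$ and $\Phi(1)=\beta^{n-1}$ from~\eqref{eq:total} gives
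  \[\sum_Tm(T)=\beta+\dots+\beta^{n-2}=u/\delta.\]
  We show that each $m(T)$ is a positive integer multiple of $u/\delta$. Then there is only one
  component, and Lemma~\ref{lem:standard} completes the proof.

  Let $S=\{i:w_i\in T\}$ and $H=\{j:v_j\in T\}$. Both $\Psi(S)$ and $\Phi(H)$ equal the total flow on
  the $x$-arcs of $T$, so $\abs S=\abs H$ by~\eqref{eq:count}.

  \emph{Divisibility.} Put $p_i=\Psi(i)$ and $q_i=\beta\Phi(i)$ for $i\neq1$. At node $1$, move the
  factor $\beta$ to the other side: $p_1=\beta\Psi(1)=\beta$ and $q_1=\Phi(1)=\beta^{n-1}$. Then
  \begin{equation}\label{eq:key}
    \delta\,m(T)=\sum_{i\in S}p_i-\sum_{j\in H}q_j,
  \end{equation}
  because on the right a variable $x_{ij}$ of $T$ has coefficient $\beta-\beta$ if $i=1$, coefficient
  $1-1$ if $j=1$, and coefficient $1-\beta$ otherwise. An index $i\in Y$ lies in both $S$ and $H$ or
  in neither, and $p_i=q_i$, so these terms cancel. Equally many terms remain in the two sums, and
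  by~\eqref{eq:LU} each of them is $\beta$ or $\beta^{n-1}$. Hence $\delta\,m(T)$ is an integer
  multiple of $\beta-\beta^{n-1}=u$.

  \emph{Positivity.} Suppose $m(T)=0$. Then every $x$-arc of $T$ with positive flow meets $w_1$ or
  $v_1$, so
  \[\abs S-1<\Psi(S)\leq\abs{T\cap\{v_1,w_1\}}\leq2.\]
  Since $T$ contains a cycle, $\abs S\geq2$. So $\abs S=\abs H=2$, and $T$ is a $4$-cycle through both
  $v_1$ and $w_1$. These nodes lie on opposite sides of $G'$, so they would be adjacent, a
  contradiction.
\end{proof}

\subsection{Thick arcs and perfect matchings}\label{subsec:thick}
We use Hall's theorem~\cite{Hall}: a bipartite graph with two sides of equal size has a perfect
matching if every subset of the first side has at least as many neighbours as elements. The next
result is \cite[Theorem~3.3]{KM} with explicit error terms. The argument for part~(iii) is the one
given there.

\begin{theorem}\label{thm:thick}
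  Let $\varepsilon<1$ and let $(B,L,U)$ be a feasible basis, $B=A\cup Y$. There is a partition
  $A=A_1\cup A_2$, depending only on $A$, such that
  \begin{enumerate}[(i)]
  \item $1-\varepsilon\leq x_{ij}\leq1$ on $A_1$, and $0\leq x_{ij}\leq\varepsilon$ on $A_2$;
  \item $A_1$ consists of node-disjoint directed cycles covering $V$;
  \item every node can be reached from node $1$ by a directed path in $A$;
  \item $\abs L\leq(n-1)/2$ and $\abs U\leq(n-1)/2$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Let $S\subseteq V$, and let $H$ index the neighbours of $\{w_i:i\in S\}$ in $A'$.
  By~\eqref{eq:count},
  \[\abs S-1<\Psi(S)\leq\Phi(H)\leq\abs H.\]
  So $A'$ has a perfect matching $A_1'$, which is unique because $A'$ is a forest. This defines $A_1$
  and $A_2=A\setminus A_1$.
  \begin{enumerate}[(i)]
  \item Delete an arc $(w_i,v_j)$ from the forest $A'$, and let $S$ and $H$ now index the $w$-nodes
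    and the $v$-nodes in the component of $w_i$. The deleted arc is the only arc of $A'$ with exactly
    one end in this component. Counting flow and counting matching arcs gives
    \[x_{ij}=\Psi(S)-\Phi(H),\qquad
      \abs S-\abs H=\begin{cases}1&\text{if }(i,j)\in A_1,\\0&\text{if }(i,j)\in A_2.\end{cases}\]
    By~\eqref{eq:count}, these two numbers differ by at most $\varepsilon$. Also
    $0\leq x_{ij}\leq\Psi(i)\leq1$.
  \item As $A_1'$ is a perfect matching, every node has in-degree and out-degree $1$ in $A_1$.
  \item No arc of $A$ enters the set $Z$ of unreachable nodes from outside, and $1\notin Z$. So
    $\Phi(Z)\leq\Psi(Z)=\beta\Phi(Z)$. All inflows are positive, so $Z$ is empty.
  \item For $i\neq1$, the number $(\beta-\Psi(i))/u$ lies in $[0,1]$, and it equals $1$ on $L$ and $0$
    on $U$. So the sum $\sigma$ of these numbers satisfies $\abs L\leq\sigma\leq n-1-\abs U$.
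    By~\eqref{eq:total}, $\sigma=\sum_{t=0}^{n-2}(1-\beta^t)/(1-\beta^{n-2})$. Pairing $t$ with
    $n-2-t$ gives
    \[2\sigma=n-1+\sum_{t=0}^{n-2}(1-\beta^t)\,\frac{1-\beta^{n-2-t}}{1-\beta^{n-2}}.\]
    The last sum lies in $[0,\varepsilon]$, so $n-1\leq2\sigma<n$, and both bounds follow.\qedhere
  \end{enumerate}
\end{proof}
For an ultimate basis, $A_1$ does not change with $\beta$, and $\varepsilon=O(\delta)$. So $A_1$ and
$A_2$ are exactly the \emph{thick} and the \emph{thin} arcs of~\cite{KM}, defined by
$x_{ij}=1-O(\delta)$ and $x_{ij}=O(\delta)$, respectively. Together, the two theorems give the
description in $G'$.

\begin{theorem}\label{thm:structure}
  Let $\varepsilon<1$ and let $(B,L,U)$ be a feasible basis, with $B=A\cup Y$ and $A_1$ as above. Then
  \begin{enumerate}[(i)]
  \item $B'$ is a good augmented tree spanning $G'$;
  \item $A_1'$ is a perfect matching of $G'$, and it is the only one contained in $A'$;
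  \item the components of $Y'\cup A_1'$ are $n-\abs Y$ directed paths and at most one directed cycle.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Only (iii) remains. All in-degrees and out-degrees in $Y'\cup A_1'$ are at most $1$, so the
  components are directed paths and cycles. The paths start at the nodes $w_i$ with $i\notin Y$, and
  by~(i) there is at most one cycle.
\end{proof}
In \cite[Theorem~3.4]{KM}, the matching is said to be unique in $G'$, although the proof there
concerns $A'$, and the possible cycle in~(iii) is omitted. Both of our changes are necessary.
\begin{example}\label{ex:counter}
  Let $n=4$, $Y=\{2,3,4\}$ and $L=U=\emptyset$, and let $A$ consist of the five arcs with flows
  \[x_{12}=1,\quad x_{21}=\beta^3,\quad x_{23}=\beta-\beta^3,\quad x_{34}=\beta^2,\quad x_{43}=\beta^3.\]
  With $(y_2,y_3,y_4)=(u,\beta^2-\beta^3,0)$, this is the unique solution
  of~\eqref{eq:start}--\eqref{eq:node} in these eight variables, and it satisfies~\eqref{eq:bounds}.
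  So the basis is feasible for every $\beta$, and $A_1=A\setminus\{(2,3)\}$. The graph $Y'\cup A_1'$
  consists of the path $w_1v_2w_2v_1$ and the cycle $v_3w_3v_4w_4v_3$. Switching $A_1'$ along this
  cycle gives a second perfect matching of $G'$.
\end{example}

\section{A special class of bases}\label{sec:class}
We turn to the bases of \cite[Section~4]{KM}. Let $n\geq5$ and $s\in V\setminus\{1\}$, and read node
labels modulo $n$. Let $\pi$ be a permutation of $V$ without fixed points such that $\pi(i)=i+1$ holds
exactly for $i=s-1$. Take $Y=\{s\}$, a partition $L\cup U$ of $V\setminus\{1,s\}$, and
\[A=\{(i,\pi(i)):i\in V\}\cup\{(i+1,\pi(i)):i\neq s-1\},\]
which we assume is contained in $E$. Then $B'$ is the cycle
$w_s,v_{\pi(s)},w_{s+1},v_{\pi(s+1)},\dots,w_{s-1},v_s$ through all nodes of $G'$. It has $n+1$
forward and $n-1$ backward arcs, so $(B,L,U)$ is a basis by Lemma~\ref{lem:standard}.

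For $i\neq s$, the basic solution has $\Phi(i)=\beta^{\varphi_i}$ and $\Psi(i)=\beta^{\psi_i}$, where
\[(\varphi_i,\psi_i)=\begin{cases}(n-1,\,0)&\text{for }i=1,\\(n-2,\,n-1)&\text{for }i\in L,\\
    (0,\,1)&\text{for }i\in U.\end{cases}\]
Let $\psi_s$ be the integer for which $\sum_{i\in V}\psi_i=\binom n2$, that is,
\begin{equation}\label{eq:psi}
  \psi_s=1+(n-2)\left(\frac{n-1}2-\abs L\right).
\end{equation}
For $0\leq k\leq n$, let $J_k$ be the $k$-element set $\{s,\dots,s+k-1\}$. If $k\leq n-1$, then
$s\notin\pi(J_k)$, and we define the integer
\[c_k=\sum_{i\in J_k}\bigl(\psi_i-\varphi_{\pi(i)}\bigr).\]

\begin{theorem}\label{thm:class}
  For $n\geq5$ and $\beta$ sufficiently close to $1$, the basis above is feasible if and only if
  \begin{enumerate}[(i)]
  \item $\abs L=\lfloor(n-1)/2\rfloor$, and
  \item $c_k\geq0$ for $k=1,\dots,n-1$.
  \end{enumerate}
\end{theorem}
\begin{proof}
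  We compare $t\mapsto\beta^t$ with its chord over $[0,n-1]$. Put
  $\kappa=(1-\beta^{n-1})/(n-1)=\delta+O(\delta^2)$ and write $\beta^t=1-\kappa t-r(t)$. Then
  \[r(0)=r(n-1)=0,\qquad r(t)=\tfrac12t(n-1-t)\delta^2+O(\delta^3).\]
  Since $\sum_i\psi_i=0+1+\dots+(n-1)$, equation~\eqref{eq:total} gives
  \[\Psi(s)=1-\kappa\psi_s-\rho,\qquad\text{where}\quad
    \rho=\sum_{t=1}^{n-2}r(t)-\abs U\,r(1)=O(\delta^2).\]
  For $1\leq t\leq n-2$ we have $t(n-1-t)\geq n-2$, with equality at both ends and, as $n\geq5$, strict
  inequality at $t=2$. Together with $\abs L+\abs U=n-2$, this shows that for small $\delta$,
  \begin{equation}\label{eq:rho}
    \rho>\abs L\max\{r(1),\,r(n-2)\}\geq0.
  \end{equation}

  The bounds on $y_s$ say that $\kappa+r(1)\leq\kappa\psi_s+\rho\leq\kappa(n-1)$. They force
  $1\leq\psi_s<n-1$, which by~\eqref{eq:psi} is equivalent to~(i). Conversely, (i) gives
  $1\leq\psi_s\leq n-2$ and, by~\eqref{eq:rho}, $\rho>r(1)$, so the bounds hold.

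  The flows can be read off along the path $A'$. For $1\leq k\leq n$ and $i=s+k-1$, the arc
  $(i,\pi(i))$ carries $\Psi(J_k)-\Phi(\pi(J_{k-1}))=1+O(\delta)>0$. For $k\leq n-1$, the arc
  $(i+1,\pi(i))$ carries
  \[\Phi(\pi(J_k))-\Psi(J_k)
    =\kappa c_k+\bigl[\rho+\abs{J_k\cap U}\,r(1)-\abs{\pi(J_k)\cap L}\,r(n-2)\bigr].\]
  The bracket is $O(\delta^2)$, and it is positive by~\eqref{eq:rho}. So this flow is non-negative if
  and only if $c_k\geq0$.
\end{proof}
\begin{remark}
  This is \cite[Theorem~4.1]{KM}. Condition~(i) is the cardinality condition stated there, and it
  makes $\psi_s$ equal to $n/2$ for even $n$ and to $1$ for odd $n$. Then $\psi_s<n-2$, so $c_1\geq0$
  is the condition $\pi(s)\in U$. The numbers $c_2,\dots,c_{n-1}$ are the partial sums in the third
  condition of that theorem. The use of second order terms to decide the case $c_k=0$ also comes
  from~\cite{KM}. Measuring from the chord avoids evaluating those terms and separating the two
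  parities.
\end{remark}

\section{Summary and conclusion}\label{sec:conclusion}
For $\varepsilon<1$, the structure of the feasible bases of $\WH(G)$ rests on two facts.
\begin{enumerate}
\item The flow into or out of a set of nodes is less than $1$ away from the size of the set. This
  gives Hall's condition and the thick cycles.
\item The outflow of a node in $L\cup U$ takes one of only two values. With the first fact, this gives
  the divisibility in~\eqref{eq:key}, and hence connectivity.
\end{enumerate}
The explicit range of $\beta$ applies to Theorems~\ref{thm:connected}--\ref{thm:structure}. We do not
claim it for Proposition~\ref{prop:ultimate} or Theorem~\ref{thm:class}. We have not revisited the
reformulations of the latter in \cite[Theorems~4.2 and~4.3]{KM}, or the conjecture of~\cite{EFKM}.

\begin{thebibliography}{10}

\bibitem{AMO} Ravindra K. Ahuja, Thomas L. Magnanti and James B. Orlin.
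  \emph{Network Flows: Theory, Algorithms, and Applications}. Prentice Hall, 1993.

\bibitem{DK} Jes\'us A. De Loera and Edward D. Kim.
  Combinatorics and geometry of transportation polytopes: an update. arXiv:1307.0124.

\bibitem{EF} Ali Eshragh and Jerzy A. Filar.
  Hamiltonian cycles, random walks, and discounted occupational measures.
  \emph{Math. Oper. Res.} 36 (2011), 258--270.

\bibitem{EFH} Ali Eshragh, Jerzy A. Filar and Michael Haythorpe.
  A hybrid simulation-optimization algorithm for the Hamiltonian cycle problem.
  \emph{Ann. Oper. Res.} 189 (2011), 103--125.

\bibitem{EFKM} Ali Eshragh, Jerzy A. Filar, Thomas Kalinowski and Sogol Mohammadian.
  Hamiltonian cycles and subsets of discounted occupational measures.
  \emph{Math. Oper. Res.} 45 (2020), 713--731. arXiv:1805.04725.

\bibitem{Fei} Eugene A. Feinberg.
  Constrained discounted Markov decision processes and Hamiltonian cycles.
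  \emph{Math. Oper. Res.} 25 (2000), 130--140.

\bibitem{FK} Jerzy A. Filar and Dmitry Krass.
  Hamiltonian cycles and Markov chains. \emph{Math. Oper. Res.} 19 (1994), 223--237.

\bibitem{Hall} Philip Hall.
  On representatives of subsets. \emph{J. London Math. Soc.} 10 (1935), 26--30.

\bibitem{KM} Thomas Kalinowski and Sogol Mohammadian.
  Feasible bases for a polytope related to the Hamilton cycle problem.
  \emph{Math. Oper. Res.} 46 (2021), 1366--1389. arXiv:1907.12691.

\bibitem{KW} Victor Klee and Christoph Witzgall.
  Facets and vertices of transportation polytopes.
  In: \emph{Mathematics of the Decision Sciences, Part 1}. Amer. Math. Soc., 1968, 257--282.

\end{thebibliography}

\end{document}
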